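# The Chain Theorem for Scheduling Anytime Algorithms: A Proof by Interchange

Claude

*Autonomous unpublished manuscript*

## Abstract

The chain theorem of Finkelstein, Markovitch, and Rivlin is a recurrence for the switch points of an optimal suspend-resume schedule of $n$ independent processes on one processor, under linear cost. We derive it from the exchange of two adjacent pieces of work, without expanding or differentiating the expected cost. We assume that the process whose hazard appears in the recurrence has been started, and that its distribution function is differentiable at the point concerned. The first condition is missing from the original statement, which is false without it. The proof also covers skipped turns and a deadline. When the distribution functions are differentiable at all suspension points, it reduces the recurrence to an equation with one parameter.

## 1. Introduction

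Suppose that several solvers attack one problem on a single processor, and that an answer from any of them is enough. We suspend one solver, let the others work, and return to it later. What can be said about the moment of suspension if the schedule is optimal?

Finkelstein, Markovitch, and Rivlin (2003), henceforth FMR, answered this question with the *chain theorem* (their Theorem 2), on which their scheduling algorithm rests. It ties each switch point to the preceding $2n-2$. Their proof expresses the expected cost as an integral and rewrites it as a double series of products. It then differentiates the $n+1$ terms containing a given switch point and re-indexes the result (their Claim 1, Lemma 1, and Appendices A.1 and A.2). We know of no other published proof.

The tools we use are classical. The exchange of adjacent jobs goes back at least to Smith (1956), and Mitten (1960) gave the corresponding rule for ordering tests. The closest precedent is the work of Simon and Kadane (1975), who compared blocks of a search by the ratio of success probability to expected cost. Our Claim 1 is their comparison, and we include its proof.

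For a single process, this ratio underlies the index rules of Sevcik (1974) and Gittins (1979). Its connection with the hazard function is familiar in that theory; see Aalto, Ayesta, and Righter (2009), from whom we take the word *efficiency*. Dumitriu, Tetali, and Winkler (2003) showed that an index rule minimizes the expected time until one of several Markov chains reaches a target. We use no index theorem.

Our aim is to show that the chain theorem follows from the exchange alone. While a process is suspended at a point of differentiability, the efficiency of every run is squeezed to the hazard of that process. FMR's formula is an average of these equalities. Like theirs, our results are necessary conditions, and do not assert that an optimal schedule exists.

## 2. Motivation

Let two processes $A_1$ and $A_2$ remain unsuccessful after $x$ units of work with probabilities $(1+x)^{-2}$ and $e^{-x}$. If $A_1$ receives $x$ of the first $t$ units, both fail with probability $(1+x)^{-2}e^{x-t}$, which is least at $x=\min(t,1)$. It is therefore optimal to run $A_1$ for one unit and then switch to $A_2$.

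At the switch, the hazard $2/(1+x)$ of $A_1$ equals 1. The run of $A_2$ also delivers success probability at rate 1 per unit of expected time. Had the hazard of $A_1$ been lower, we would have gained by postponing its last moment of work. Had it been higher, we would have gained by bringing its next moment forward. The general proof uses the same two moves.

## 3. A Framework for Comparing Blocks of Work

Processes $A_1,\dots,A_n$ have independent goal times $X_i\in(0,\infty]$, measured in *subjective* time, that is, in processor time received. Put $F_i(x)=P(X_i\le x)$ and $S_i=1-F_i$. Where they are defined, $f_i=F_i'$ is the density and $h_i=f_i/S_i$ is the *hazard*. Allowing $X_i=\infty$ covers processes that may never succeed.

A *run* advances one process from subjective time $x$ to $y>x$. A *schedule* is a finite or infinite sequence of runs in which each process starts at 0 and always resumes where it stopped. The last run, if there is one, may be infinite. Execution ends at the first success, which must occur with probability 1 (deadlines are treated in Section 4.3).

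FMR's linear cost is a constant multiple of elapsed time. We therefore call a schedule *optimal* if its expected execution time is finite and minimal. In an optimal schedule we merge consecutive runs of the same process and discard runs reached with probability 0.

A *block* $B$ is a consecutive stretch of work, consisting of runs or parts of runs. Condition on the event that no process occurring in $B$ has succeeded before $B$. Let $p(B)$ be the probability of a success in $B$, and let $\tau(B)>0$ be the expected time spent in $B$. By independence, these are also the values conditional on reaching $B$, whatever work the other processes have done. The *efficiency* of $B$ is
$$\rho(B)=p(B)/\tau(B).$$
For a run of $A_i$ from $x$ to $y$, the conditioning factor $S_i(x)$ cancels, and
$$\rho=\frac{F_i(y)-F_i(x)}{\int_x^y S_i(s)\,ds}.\tag{1}$$

If $B=B_1B_2\cdots$ and $w_k=\prod_{j<k}(1-p(B_j))$ is the probability of getting as far as $B_k$, then
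$$p(B)=\sum_k w_k\,p(B_k),\qquad \tau(B)=\sum_k w_k\,\tau(B_k).\tag{2}$$
Thus $\rho(B)$ is an average of the $\rho(B_k)$, with weights $w_k\tau(B_k)/\tau(B)$.

A block that ends the schedule has $p=1$. We may formally write further work after such a block, even an infinite one. That work is never executed, and (2) remains valid.

## 4. Suspend-Resume Scheduling

**Claim 1** *Let an optimal schedule reach a block $B$ with positive probability, and let $B$ be immediately followed by a block $C$ that shares no process with it. Then $\rho(B)\ge\rho(C)$.*

**Proof:** Since the blocks share no process, we may replace $BC$ by $CB$. The subjective times before and after the pair are unchanged, so the rest of the schedule contributes the same expected time. By optimality and (2),
$$0\le\tau(CB)-\tau(BC)=p(B)\tau(C)-p(C)\tau(B).$$
Divide by $\tau(B)\tau(C)$.
*Q.E.D.*

### 4.1 Necessary Conditions at a Single Suspension

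**Lemma 1** *Let an optimal schedule switch away from $A_l$ at subjective time $z$, where $F_l$ is differentiable. Let $W=R_1R_2\cdots$ consist of the runs that follow, up to the next run of $A_l$, or to the end of the schedule if there is none. Then $\rho(R_k)=h_l(z)$ for every $k$.*

**Proof:** For small $\varepsilon>0$, let $L$ and $N$ be the work of $A_l$ on $[z-\varepsilon,z]$ and on $[z,z+\varepsilon]$. The schedule contains $LWN$, where $N$ is written formally if $A_l$ is never resumed. Claim 1 gives
$$\rho(L)\ge\rho(R_1)\ge\rho(R_2)\ge\cdots\qquad\text{and}\qquad\rho(W)\ge\rho(N).\tag{3}$$
Since $R_1$ can be reached, $S_l(z)>0$. By (1), both $\rho(L)$ and $\rho(N)$ tend to $h_l(z)$ as $\varepsilon\to0$.

Hence every $\rho(R_k)$ is at most $h_l(z)$, while their average $\rho(W)$ is at least $h_l(z)$. The weights are positive, so every $\rho(R_k)$ equals $h_l(z)$.
*Q.E.D.*

### 4.2 Necessary Conditions for $n$ Processes

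It remains to express Lemma 1 in FMR's notation. Let the processes take turns in the order $A_1,\dots,A_n,A_1,\dots$. Each run occupies one turn, and the remaining turns are skipped. Write $\zeta_m^i$ for the subjective time of $A_i$ after its $m$-th turn, with $\zeta_0^i=0$ for $1\le i\le n$. Extend the upper index by $\zeta_m^{i+n}=\zeta_{m+1}^i$, and let $\#i\in\{1,\dots,n\}$ be congruent to $i$ modulo $n$.

**Theorem 1 (The chain theorem)** *In an optimal schedule, let $\zeta_m^l>0$ and let $F_l$ be differentiable at $\zeta_m^l$. Then either $\zeta_{m+1}^{l-1}=\zeta_m^{l-1}$, or $\zeta_{m+1}^{l-1}$ and the preceding $2n-2$ values satisfy*
$$
\frac{f_l(\zeta_m^l)}{1-F_l(\zeta_m^l)}=
\frac{\displaystyle\prod_{j=l+1}^{l+n-1}S_{\#j}(\zeta_{m-1}^j)-\prod_{j=l+1}^{l+n-1}S_{\#j}(\zeta_m^j)}
{\displaystyle\sum_{i=l-n+1}^{l-1}\ \prod_{\substack{j=i+1\\ \#j\ne l}}^{i+n-1}S_{\#j}(\zeta_m^j)\int_{\zeta_m^i}^{\zeta_{m+1}^i}S_{\#i}(x)\,dx}.
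\tag{4}
$$

**Proof:** Let $V$ consist of the $n-1$ turns after the $m$-th turn of $A_l$. If the first alternative fails, $V$ is nonempty. Throughout $V$, the process $A_l$ is suspended at $\zeta_m^l>0$. By Lemma 1 every run in $V$ has efficiency $h_l(\zeta_m^l)$, and by (2) so does $V$.

The right side of (4) is $\rho(V)$ written out. Indeed, let $Q(t)$ be the probability that no process other than $A_l$ succeeds in the work scheduled up to time $t$, and let $V$ last from $t_0$ to $t_1$. The numerator is $Q(t_0)-Q(t_1)=Q(t_0)\,p(V)$. The denominator is $\int_{t_0}^{t_1}Q(t)\,dt=Q(t_0)\,\tau(V)$, with one summand for each turn.
*Q.E.D.*

Equation (4) is FMR's equation (28). Their differentiation establishes it when $\zeta_{m-1}^l<\zeta_m^l<\zeta_{m+1}^l$. In that case $V=W$, and our argument shortens to
$$\rho(L)\ge\rho(W)\ge\rho(N).$$
These two exchanges only move $\zeta_m^l$ by $\pm\varepsilon$, so local optimality is enough there. Lemma 1 also covers the cases in which $A_l$ has been started but skips a turn.

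The hypothesis $\zeta_m^l>0$ is not printed in FMR's statement, but it cannot be dropped. Take three exponential goal times with rates $1$, $1$ and $1/2$. Every schedule is still unsuccessful at time $t$ with probability at least $e^{-t}$. Alternating unit runs of $A_1$ and $A_2$ attains this bound and is therefore optimal. For $l=3$ the first alternative never holds, yet (4) would read $1/2=1$.

Lemma 1 also yields a shorter recurrence, which holds even when some processes have not been started.

**Corollary 1** *In an optimal schedule, let each $F_i$ be differentiable wherever the schedule switches away from $A_i$. Then the hazard of the suspended process has the same value $\lambda$ at all switches. Every run after the first, say of $A_i$ from $x$ to $y$, satisfies*
$$F_i(y)-F_i(x)=\lambda\int_x^y S_i(s)\,ds.\tag{5}$$

The proof is in Appendix A.1. FMR generate their tree of candidate schedules from $2n-3$ initial values. By (5), the single value $\lambda$ is enough, with branching over the next process and the root $y$.

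### 4.3 Necessary Conditions under a Deadline or a General Cost

FMR state two variants of the chain theorem. In the first, execution stops at a deadline $T<\infty$ at the latest. A schedule then has length at most $T$, and exactly $T$ unless success is certain.

**Theorem 2** *Lemma 1, Theorem 1 and Corollary 1 hold, with the same hypotheses, for schedules that are optimal under a deadline.*

The proof is in Appendix A.2. This gives FMR's Theorem 3 for $\zeta_m^l>0$. It also shows that (4) holds for a turn ending at the deadline, which they list as a separate alternative.

The second variant has two processes, no deadline, and a general nondecreasing cost $u(t,t_1,t_2)$ of the elapsed and subjective times. Let $v_1$ and $v_2$ be the partial derivatives of $u(x+y,x,y)$ with respect to $x$ and $y$.

**Theorem 3** *Let $v_1$, $v_2$ and $\partial v_1/\partial y$ be continuous. Suppose that a schedule of finite and minimal expected cost suspends $A_2$ at $z$, where $F_2$ is differentiable, and that its next run advances $A_1$ from $a$ to $b<\infty$. Then*
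$$h_2(z)\int_a^b v_1(x,z)S_1(x)\,dx=v_2(a,z)S_1(a)-v_2(b,z)S_1(b)+\int_a^b\frac{\partial v_1}{\partial y}(x,z)S_1(x)\,dx.\tag{6}$$
*The symmetric statement holds with the processes exchanged.*

This is FMR's Theorem 1 with the denominator cleared. We include it for completeness. The proof in Appendix A.3 is a condensed form of their computation.

## 5. Conclusions

The right side of the chain formula is the efficiency of the work done while one process waits. The left side is the limiting efficiency of that process just before and just after the wait. Exchanging adjacent blocks forces the two to agree, and the number of processes plays no part in the argument.

The same exchanges show that the equality holds for each run separately. This is why the proof extends to skipped turns, and why one parameter governs all the switches when the distribution functions are differentiable there.

## Appendix A. Formal Proofs

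The proof of Theorem 1 does not depend on this appendix.

### A.1 Proof of Corollary 1

**Proof:** Let $R_1,R_2,\dots$ be all the runs of the schedule. Whenever $R_{k+1}$ exists, let $\lambda_k$ be the hazard at the end of $R_k$. Lemma 1 gives $\rho(R_{k+1})=\lambda_k$. By (1), it suffices to show that $\lambda_{k+1}=\lambda_k$ whenever $R_{k+2}$ exists.

If $R_k$ and $R_{k+2}$ belong to different processes, the process of $R_k$ is still suspended during $R_{k+2}$. Lemma 1 then gives $\lambda_k=\rho(R_{k+2})=\lambda_{k+1}$.

Otherwise $R_{k+2}$ begins at hazard $\lambda_k$. Apply Claim 1 to the last $\varepsilon$ units of $R_{k+1}$ and the first $\varepsilon$ units of $R_{k+2}$. Letting $\varepsilon\to0$ gives $\lambda_{k+1}\ge\lambda_k$. Applied to the two whole runs, Claim 1 gives $\lambda_k=\rho(R_{k+1})\ge\rho(R_{k+2})=\lambda_{k+1}$.
*Q.E.D.*

### A.2 Proof of Theorem 2

**Proof:** Exchanges inside a schedule preserve its length and its probability of success, so they remain legal. The only step that used work written after the end was the proof of $\rho(W)\ge h_l(z)$ when $A_l$ is never resumed.

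In that case, insert $N$ before $W$ and cut the schedule at $T$. Optimality gives
$$\tau(W)\le\tau(NW)-\varepsilon\,(1-p(NW)).$$
Indeed, if $p(W)<1$, then $W$ ended at $T$. The cut removes the last $\varepsilon$ units of $NW$, which would be executed in full with conditional probability at least $1-p(NW)$. If $p(W)=1$, the last term vanishes, and cutting cannot increase the cost.

Substituting $\tau(NW)=\tau(N)+(1-p(N))\tau(W)$ and using $\varepsilon\ge\tau(N)$, we get $p(N)\tau(W)\le\tau(N)p(NW)$, that is,
$$\rho(N)\le p(NW)/\tau(W).$$
As $\varepsilon\to0$, the left side tends to $h_l(z)$. The right side tends to $\rho(W)$, since $p(N)\to0$.
*Q.E.D.*

### A.3 Proof of Theorem 3

**Proof:** Put
$$G(y)=\int_a^b v_1(x,y)S_1(x)\,dx,\qquad H(y)=v_2(a,y)S_1(a)-v_2(b,y)S_1(b).$$
Until the first success, cost accrues at rate $v_i$ while $A_i$ runs. Move the suspension point of $A_2$ from $z$ to a nearby $y$. The run of $A_1$ now contributes $S_2(y)G(y)$, and the work of $A_2$ between $z$ and $y$ passes to the other side of that run. Up to a constant, the expected cost is
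$$S_2(y)G(y)+\int_z^y H(s)S_2(s)\,ds.$$
This also holds if the run of $A_1$ is the last one, since then $S_1(b)=0$. The derivative at $y=z$ must vanish, so $f_2(z)G(z)=S_2(z)\,(H(z)+G'(z))$, which is (6).
*Q.E.D.*
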